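\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Decoding Cost of the Insertion--Deletion Equivalence for Quantum Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum code that corrects $t$ deletions also corrects $a$ deletions combined with $b$ insertions whenever $a+b\le t$.
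This equivalence asserts only that a recovery operator exists. We determine the cost of obtaining one.
Fix $t$ and the qudit dimension, let $n$ be the code length, and let $b\ge1$.
We give one algorithm that corrects these errors exactly, for every such code, by calling a reversible bounded-distance deletion decoder.
It makes $O(n^{b/2})$ calls on average and exceeds $T$ calls with probability $O(n^b/T^2)$.
Both bounds are optimal when the qudit dimension is a sufficiently large constant:
for small $\eps$, decoding error $\eps$ takes $\Theta(\sqrt{n^b/\eps})$ calls in the worst case.
The same holds with insertions and deletions exchanged.
Thus, unlike in the classical case, no bounded number of calls gives exact recovery.
The obstruction persists for explicit circuits, even for qubits and a single error.
A polynomial-time conversion of an exact encoder and deletion decoder into an insertion-decoding circuit with error $2^{-n}$ would imply $\mathsf{NP}\subset\mathsf{BQP}$.
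If injective one-way functions secure against quantum circuits exist, then for some efficiently deletion-decodable codes no such circuit has polynomial size.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{or} classical codes, protection against $t$ deletions is the same as protection against any mixture of $t$ insertions and deletions \cite{Lev}.
For fixed $t$, this equivalence also converts decoders.
To undo $b$ insertions, the receiver removes each set of $b$ symbols in turn and runs a bounded-distance deletion decoder.
This takes $O(n^b)$ calls for code length $n$, and it never fails.

For quantum codes, the equivalence was proved for separable insertions by Shibayama and Ouyang \cite{SO}, for permutation-invariant codes by Bulled and Ouyang \cite{BO}, and in general by Nakamura, Sato, and Nozaki \cite{NSN}.
These proofs compare Knill--Laflamme (KL) conditions \cite{KL} and do not bound the cost of recovery.
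Decoders for insertions and for composite errors have instead been designed for one code family at a time, e.g., in \cite{LTY,Hag,SNN}.
This leaves open whether a quantum deletion decoder can be turned into an insertion decoder in general, and at what cost.

This paper answers the question for a fixed number of errors.
First, we give a decoding algorithm that does not depend on the code (Theorem~\ref{th:upper}).
It exactly corrects $a$ deletions and $b$ insertions, including the generalized insertions of \cite{NSN}.
It uses $O(n^{b/2})$ calls on average to a reversible bounded-distance deletion decoder.
For fixed qudit dimension, it can instead use $O(n^{a/2})$ calls to an insertion decoder of the same kind, or $O(n^{(a+b)/2})$ calls to the encoding circuit and its inverse.
Its running time is unbounded, with a tail of order $T^{-2}$.

Second, we prove that both conversions between decoders are optimal, including the tail, when the qudit dimension is a large enough constant (Theorem~\ref{th:lower}).
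The reason is that the KL matrices for insertions and for deletions determine each other, but one can be nearly singular while the other is not.
A nearly singular direction can hold a hard decoding problem which the other decoder never has to solve.

Third, we realize this mechanism with explicit qubit circuits (Theorem~\ref{th:hard}).
From a circuit for an injective function $f$, we build a code with an efficient exact encoder and single-deletion decoder, such that correcting a single insertion with exponentially small error inverts $f$.
A second code has the two roles reversed.

The algorithm is based on amplitude amplification \cite{BBHT,BHMT}, which was used for decoding in \cite{YK,GLMQW,UN}.
The lower bound uses the hybrid argument of \cite{BBBV}.
Hiding a message behind an injective one-way function follows Aaronson's version \cite{Aar} of an argument of Harlow and Hayden \cite{HH}, in which a large subsystem is lost.
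The NP-hardness of decoding stabilizer codes \cite{HL} likewise needs a growing number of errors.
Our main new ingredient is a family of codes that separates the two KL matrices and gives matching bounds in both $n$ and $\eps$.

Section~\ref{sec:pre} fixes the error model and the decoder model.
Section~\ref{sec:alg} presents the algorithm.
Section~\ref{sec:two} introduces the codes used for both negative results.
Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:low} proves the lower bound.
Section~\ref{sec:con} lists the remaining questions.

\section{Preliminary}\label{sec:pre}
\subsection{Notations}
Let $[n]:=\{1,\dots,n\}$.
A qudit has dimension $l\ge2$, and $\cH_n:=(\mathbb{C}^l)^{\otimes n}$ has the basis $\ket{y}$, $y\in\{0,\dots,l-1\}^n$.
The identity is $\mathbf{1}$, and $S^+$ is the pseudoinverse of $S$.
A code is given by an isometry $V:\cK\to\cH_n$, where $\cK$ is the message space.
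We always assume $n>t$.
Qubit circuits consist of CNOT gates and one-qubit gates with algebraic entries.

\subsection{Deletion and Insertion Errors}
For $P\subset[n]$ and a string $u$ of length $|P|$, the operator $D_{P,u}$ maps $\ket{y}$ to the string with the positions $P$ removed if $y_P=u$, and to $0$ otherwise.
Its adjoint $I_{P,u}:=D_{P,u}^\dagger$ inserts $u$ so that it occupies the positions $P$.
The partial trace over $P$ is $\cD_P(\rho)=\sum_uD_{P,u}\rho D_{P,u}^\dagger$.

An \emph{elementary error} of type $(a,b)$ is an operator $I_{Q,z}D_{P,u}$ with $|P|=a$ and $|Q|=b$.
Let $\cE_{a,b}$ be the span of these operators.
A type is \emph{pure} if $a=0$ or $b=0$.
Performing the insertions first rewrites an elementary error as $D_{P',u}I_{Q',z}$.
Conversely, every product of the latter form lies in $\cE_{a,b}$, because the identity on a qudit $p$ equals $\sum_zI_{p,z}D_{p,z}$.

\begin{defi}
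A state $\sigma$ is obtained from a message state $\rho$ by an \emph{$(a,b)$-error} if $\cD_Q(\sigma)=\cD_P(V\rho V^\dagger)$ for some $P,Q$ with $|P|=a$ and $|Q|=b$.
\end{defi}

By \cite{NSN}, this covers $a$ deletions and $b$ generalized insertions occurring in any order.
In particular, it covers all insertion channels.

A code corrects $t$ deletions iff $V^\dagger X^\dagger X'V$ is a scalar for all $X,X'\in\cE_{t,0}$ \cite{KL}.
We call such a code a \emph{$t$-deletion code}.
We use the equivalence in the following form.

\begin{theo}[\cite{SO,NSN}]\label{th:eq}
If $V$ is a $t$-deletion code and $a+b\le t$, then $V^\dagger X^\dagger X'V$ is a scalar for all $X,X'\in\cE_{a,b}$.
\end{theo}

This scalar is a positive semidefinite form on $\cE_{a,b}$.
Let the \emph{syndrome space} $\cF_{a,b}$ be the quotient by its kernel, and let $s(X)$ be the class of $X$.
Then
\begin{equation}\label{eq:W}
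W_{a,b}\big(\psi\otimes s(X)\big):=XV\psi
\end{equation}
defines an isometry $W_{a,b}:\cK\otimes\cF_{a,b}\to\cH_{n-a+b}$.
Note that $W_{0,0}=V$.
For $|Q|=b$, define the isometry
\begin{equation}\label{eq:BQ}
B_Q:\cK\otimes\cF_{a,0}\otimes\cH_b\to\cH_{n-a+b},\qquad B_Q(v\otimes\ket{z}):=I_{Q,z}W_{a,0}v .
\end{equation}

\begin{lem}\label{lem:state}
Let $\sigma$ be obtained from $\rho$ by an $(a,b)$-error at $P,Q$, where $a+b\le t$.
Then $\sigma=B_Q\tau B_Q^\dagger$ for a state $\tau$.
Moreover, $\sigma$ is supported on the range of $W_{a,b}$, and the $\cK$-marginal of $W_{a,b}^\dagger\sigma W_{a,b}$ is $\rho$.
\end{lem}
\begin{IEEEproof}
By \eqref{eq:W}, $\cD_Q(\sigma)=W_{a,0}(\rho\otimes\gamma)W_{a,0}^\dagger$ for a state $\gamma$.
Hence $\sigma$ is supported on the range of $B_Q$, and $\tau:=B_Q^\dagger\sigma B_Q$ has $\cK$-marginal $\rho$.
Again by \eqref{eq:W}, $B_Q=W_{a,b}(\mathbf1\otimes A_Q)$ for an isometry $A_Q$, which does not change this marginal.
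\end{IEEEproof}

\subsection{Decoders}
\begin{defi}
An \emph{$\eps$-decoder} for type $(a,b)$ is a channel $\Phi$ such that $\frac12\|\Phi(\sigma)-\rho\|_{\mathrm{tr}}\le\eps$ whenever $\sigma$ is obtained from $\rho$ by an $(a,b)$-error.
It is \emph{exact} if $\eps=0$.
\end{defi}

For a message $\ket{j}$ and a received vector $v$, not necessarily normalized, define the \emph{failure amplitude}
\[
e_j(v):=\big(\tr[(\mathbf1-\ket{j}\bra{j})\Phi(vv^\dagger)]\big)^{1/2}.
\]
This is a seminorm, and $e_j(v)\le\|v\|$.
For an $\eps$-decoder and any $P,Q,z$, we have
\begin{equation}\label{eq:kraus}
\sum_ue_j(I_{Q,z}D_{P,u}V\ket{j})^2\le\eps .
\end{equation}
Hence, if $X$ is a signed sum of $H$ elementary errors, then
\begin{equation}\label{eq:amp}
e_j(XV\ket{j})\le H\sqrt\eps .
\end{equation}

\begin{defi}
The \emph{reversible bounded-distance decoder} for type $(a,b)$ is the self-inverse unitary
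\[
\mathsf{O}_{a,b}:=\begin{pmatrix}0&W_{a,b}^\dagger\\ W_{a,b}&\mathbf1-W_{a,b}W_{a,b}^\dagger\end{pmatrix}
\quad\text{on }(\cK\otimes\cF_{a,b})\oplus\cH_{n-a+b}.
\]
An algorithm has \emph{deletion access} if it may make controlled calls to $\mathsf{O}_{a,0}$ for all $0\le a\le t$.
It has \emph{insertion access} if it may do so for $\mathsf{O}_{0,b}$, $0\le b\le t$.
Its other operations depend on the code only through the dimensions of these spaces.
\end{defi}

Thus $\mathsf{O}_{a,b}$ splits a correctable vector into message and syndrome, and leaves the orthogonal vectors untouched.
Both kinds of access include the encoder $\mathsf{O}_{0,0}$.
One use of a unitary encoding circuit and one use of its inverse implement $\mathsf{O}_{0,0}$.

\section{Decoding Algorithm for Composite Errors}\label{sec:alg}
This section gives a decoder that works for every deletion code.

\begin{theo}\label{th:upper}
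Let $a+b\le t$, and consider one row of the following table.
\[
\begin{array}{c|c|c|c}
&\text{unitary called}&M&\kappa\\\hline
\mathrm{(D)}&\mathsf{O}_{a,0}&\binom{n-a+b}{b}&1\\
\mathrm{(I)}&\mathsf{O}_{0,b}&l^a\binom{n+b}{a}&l^{a+2b}\\
\mathrm{(E)}&\mathsf{O}_{0,0}&l^a\binom na\binom{n-a+b}{b}&l^{a+2b}
\end{array}
\]
There is an algorithm with the following property for every $t$-deletion code of length $n$.
Given a state obtained from $\rho$ by an $(a,b)$-error, it halts with probability one and its output state is $\rho$.
It makes more than $T$ calls with probability $O(M\kappa/T^2)$, where the implied constant is absolute.
\end{theo}

\begin{IEEEproof}
Let $\sigma$ be the received state, and write $W=W_{a,b}$.

\emph{Step 1: candidate errors.}
Define $M$ contractions $B_i:\cK\otimes\cG\to\cH_{n-a+b}$, with an auxiliary space $\cG$, as follows.
\begin{itemize}
\item In (D), they are the maps $B_Q$ of \eqref{eq:BQ}.
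\item In (I), they are the maps $D_{P,u}W_{0,b}$ with $|P|=a$.
\item In (E), they are the maps $\psi\otimes\ket z\mapsto I_{Q,z}D_{P,u}V\psi$, indexed by $(P,u,Q)$.
\end{itemize}
By \eqref{eq:W}, each has the form $B_i=W(\mathbf1\otimes A_i)$.
Put $S:=\sum_iB_iB_i^\dagger$.
We claim that $\sigma$ is supported on the range of $S$ and that
\begin{equation}\label{eq:moment}
\tr(\sigma S^+)\le\kappa .
\end{equation}
Since $B_iB_i^\dagger\le S$, every state $\tau$ satisfies $\tr(B_i\tau B_i^\dagger S^+)\le1$.
In (D), the claim now follows from Lemma~\ref{lem:state}.
In (I) and (E), the general inequality $\sigma_{AB}\le(\dim B)\,\sigma_A\otimes\mathbf1_B$ gives
\[
\sigma\le l^b\sum_{u,z}I_{Q,z}D_{P,u}V\rho V^\dagger D_{P,u}^\dagger I_{Q,z}^\dagger .
\]
Each of the $l^{a+b}$ summands has the form $B_i\tau B_i^\dagger$ with a state $\tau$, so the claim holds again.

\emph{Step 2: rotations that ignore the message.}
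Prepare the uniform superposition of the indices $i$ and an extra qubit $\ket{+}$.
Controlled on $i$, set aside or insert the appropriate qudits, and make one call.
Denote this unitary by $U$.
Let $\Pi_{\rm in}$ project onto the initial state of the ancillas.
Let $\Pi_{\rm ok}$ project onto the event that the call decodes and the extra qubit is $0$.
On the received space, $\Pi_{\rm ok}U$ acts as
\[
L:=\frac1{\sqrt{2M}}\sum_iB_i^\dagger\otimes\ket i=(\mathbf1_\cK\otimes A)W^\dagger
\]
for some operator $A$, and $L^\dagger L=S/(2M)\le\mathbf1/2$.

Take a singular value decomposition $Af_k=x_kg_k$, keeping only the positive singular values.
Write $x_k=\sin\alpha_k$ with $0<\alpha_k\le\pi/4$. Then
\[
UW(\psi\otimes f_k)=\sin\alpha_k\,\psi\otimes g_k+\cos\alpha_k\,h_k(\psi),
\]
where the $h_k$ are isometries into $\ker\Pi_{\rm ok}$ with mutually orthogonal ranges.
Since $L^\dagger(\psi\otimes g_k)=x_kW(\psi\otimes f_k)$, the unitary
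\[
G:=U(2\Pi_{\rm in}-\mathbf1)U^\dagger(\mathbf1-2\Pi_{\rm ok})
\]
preserves the plane spanned by $\psi\otimes g_k$ and $h_k(\psi)$.
On this plane it is a product of two reflections, and it rotates by $2\alpha_k$ independently of $\psi$.

\emph{Step 3: the algorithm.}
An \emph{attempt of size $m$} applies $G^r$ for a uniformly random $r\in[2^m]$ and then measures $\Pi_{\rm ok}$.
The algorithm applies $U$ and runs rounds $\mu=0,1,2,\dots$.
Round $\mu$ consists of $5(\mu-m+1)$ attempts of size $m$ for each $m=0,\dots,\mu$.
At the first success, the algorithm outputs the register $\cK$.
By the end of round $\mu$ it has made at most $81\cdot2^\mu$ calls.

In the $k$th plane, an attempt starting at any angle $\beta$ succeeds with probability
\[
2^{-m}\sum_{r=1}^{2^m}\sin^2(\beta+2r\alpha_k)\ge\frac12-\frac1{2^{m+1}\sin2\alpha_k}.
\]
This is at least $1/4$ if $2^mx_k\ge2$.
Suppose that $2^\mu x_k\ge2$, and take the least such $m$, so that $2^m<4/x_k$.
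Then round $\mu$ fails with probability at most
\[
(3/4)^{5(\mu-m+1)}\le4^{m-\mu}\le16/(4^\mu x_k^2).
\]
The final bound holds trivially if $2^\mu x_k<2$.
Planes with different $k$ are orthogonal, so their failure probabilities add.
By \eqref{eq:moment}, the algorithm is still running after round $\mu$ with probability at most $32M\kappa/4^\mu$.
This proves the tail bound.

On the range of $S$, every successful history has a Kraus operator of the form $(\mathbf1_\cK\otimes A')W^\dagger$.
By Lemma~\ref{lem:state}, the sum of the outputs over all histories is therefore an operator bounded above by $\rho$.
It has trace one, so it equals $\rho$.
\end{IEEEproof}

\begin{coro}\label{co:upper}
The expected number of calls is $O(\sqrt{M\kappa})$.
Stopping after $O(\sqrt{M\kappa/\eps})$ calls gives an $\eps$-decoder.
For fixed $t$ and $l$, the latter bound is $O(\sqrt{n^b/\eps})$ in (D), $O(\sqrt{n^a/\eps})$ in (I), and $O(\sqrt{n^{a+b}/\eps})$ in (E).
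\end{coro}

\begin{rem}
For fixed $t$ and $l$, the algorithm uses polynomially many gates per call.
Hence every family of $t$-deletion codes with polynomial-size unitary encoders can be decoded exactly in expected polynomial time.
The receiver need not know $(a,b)$.
The received length determines $b-a$, and the largest type with this difference and $a+b\le t$ includes the smaller ones.
\end{rem}

\section{Two-Branch Codes}\label{sec:two}
This section constructs codes whose KL matrices are governed by two freely chosen states.

\subsection{Head and Tail}
Fix a $t$-deletion code $C_0:\mathbb{C}^2\to\cH_{n_0}$.
Such a qubit code exists for every $t$ \cite{Ouy}, with $n_0=4$ for $t=1$ \cite{HN}, and it remains a $t$-deletion code inside larger qudits.
Call the first $N>t$ qudits the \emph{head} and the others the \emph{tail}.
Let $\cR:=(\mathbb{C}^2)^{\otimes m}$.
Let $C:\cR\to\cH_{n-N}$ encode each qubit by $C_0$ and fill any remaining positions with $\ket0$.
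For $\xi\in\cH_N\otimes\cR$, write $\bar\xi:=(\mathbf1\otimes C)\xi$.

\begin{lem}\label{lem:tail}
Let $(a,b)$ be a pure type with $a+b\le t$.
There is a unitary $U_{\rm tail}$ on $\cH_{n-a+b}\otimes\cR$, a product of $m$ unitaries of size independent of $n$, with the following property.
For every $X\in\cE_{a,b}$, there are operators $X_v\in\cE_{a,b}$ on $N$ qudits, indexed by the strings $v$ of length $n-N$, such that for all $\xi$,
\begin{equation}\label{eq:tail}
U_{\rm tail}(X\bar\xi\otimes\ket0)=\sum_v(X_v\otimes\mathbf1_\cR)\xi\otimes\ket v .
\end{equation}
Here $\ket v$ occupies the last $n-N$ received qudits.
\end{lem}
\begin{IEEEproof}
To an interval $\{p,\dots,p'\}$ of at least $t$ input positions, associate the window $\{p,\dots,p'-a+b\}$ of output positions.
Under $a$ deletions, every qudit of the window comes from the interval.
Under $b$ insertions, every qudit of the interval lands in the window.
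Expand the qudits that cross a boundary in the standard basis.
This gives $X=\sum_iY_i\otimes Z_i$, where $Y_i\in\cE_{a,b}$ maps the interval to the window and $Z_i$ maps the other inputs to the other outputs.

Apply this to one block of the tail, and let $W^0$ be the isometry \eqref{eq:W} of $C_0$.
Then $Y_iC_0\phi=W^0(\phi\otimes s(Y_i))$.
Act on the window and a fresh qubit $\ket0$ by the unitary that swaps $\phi$ with that qubit on the range of $W^0$ and is the identity elsewhere.
The fresh qubit now holds $\phi$.
The received qudits are as if this block had encoded $\ket0$ before $X$ occurred.
We can therefore repeat the step for every block.
In total, $X(\ket y\otimes C\phi)\otimes\ket0$ becomes $X(\ket y\otimes C\ket0)\otimes\phi$ for all $y$ and all $\phi\in\cR$.
Applying the decomposition of $X$ to the head gives \eqref{eq:tail}.
\end{IEEEproof}

\subsection{Definition and Examples}
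\begin{defi}\label{def:two}
Let $\omega_0,\omega_1$ be states on $\cH_N$, and let $0<\theta\le1/\sqrt2$.
For $\beta\in\{0,1\}$ and each basis message $j$, let $\xi_{\beta,j}\in\cH_N\otimes\cR$ purify $\omega_\beta$.
Assume that the $\cR$-marginals of all these vectors have mutually orthogonal supports.
The \emph{two-branch code} is
\[
V\ket j:=\sqrt{1-\theta^2}\,\bar\xi_{0,j}+\theta\,\bar\xi_{1,j}.
\]
\end{defi}

For $X,X'$ of the same pure type, \eqref{eq:tail} gives
\begin{equation}\label{eq:gram}
\langle X\bar\xi_{\beta,j},X'\bar\xi_{\beta',j'}\rangle=\delta_{\beta\beta'}\delta_{jj'}\sum_v\tr(X_v^\dagger X'_v\omega_\beta).
\end{equation}
Hence $V$ is a $t$-deletion code.
For pure types, its syndrome spaces and the maps $s$ depend on the vectors $\xi_{\beta,j}$ only through $\omega_0$ and $\omega_1$.

We say that $\omega_0$ \emph{dominates} $\omega_1$ for a pure type $(a,b)$, with constant $\Lambda$, if
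\[
\tr(Y\omega_1Y^\dagger)\le\Lambda^2\tr(Y\omega_0Y^\dagger)\quad\text{for all }Y\in\cE_{a,b}\text{ on $N$ qudits}.
\]
By \eqref{eq:gram}, this implies
\begin{equation}\label{eq:dom}
\|X\bar\xi_{1,j}\|\le\Lambda\|X\bar\xi_{0,j}\|\le\sqrt2\,\Lambda\|s(X)\| .
\end{equation}
A finite $\Lambda$ exists iff $Y\omega_0=0$ implies $Y\omega_1=0$.

We need domination for one kind of error, while an error of the other kind annihilates $\omega_0$ but not $\omega_1$.
For insertions we use the alternating sum
\[
\Delta_h:=\sum_{p=1}^{h+1}(-1)^{p-1}I_{p,0}:\cH_h\to\cH_{h+1}.
\]
It satisfies the coboundary identity
\begin{equation}\label{eq:dd}
\Delta_h\Delta_{h-1}=0,
\end{equation}
because $I_{p,0}I_{p',0}=I_{p'+1,0}I_{p,0}$ for $p\le p'$, and these two terms have opposite signs.

\begin{exam}\label{ex:one}
Let $l=2$, $t=1$, and $N=3$.
Let $\omega_0$ be the equal mixture of $\ket{010}$ and $g:=(\ket{011}-\ket{101}+\ket{110})/\sqrt3$.
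Let $\omega_1$ be the pure state $g':=(\ket{100}-\ket{001})/\sqrt2$.
For $Y=\sum c_{pu}D_{p,u}$, we have
\begin{align*}
Y\ket{010}&=c_{10}\ket{10}+c_{21}\ket{00}+c_{30}\ket{01},\\
\sqrt3\,Yg&=(c_{10}-c_{20}+c_{30})\ket{11}+(c_{21}+c_{31}-c_{11})\ket{01}+(c_{11}+c_{21}-c_{31})\ket{10}.
\end{align*}
Both vanish only if $Y$ is a multiple of $D_{1,1}+D_{3,1}$, and then $Yg'=0$.
So $\omega_0$ dominates $\omega_1$ for one deletion.
On the other hand, $\ket{010}=\Delta_2\ket{01}$ and $\sqrt3\,g=\Delta_2\ket{11}$.
Thus $X_*:=\Delta_3$ annihilates $\omega_0$, whereas
\[
X_*g'=(\ket{0100}-\ket{1000}-\ket{0001}+\ket{0010})/\sqrt2
\]
has squared norm $2$.
\end{exam}

\begin{exam}\label{ex:two}
Let $l=2$, $t=1$, and $N=2$.
Let $\omega_0$ be the equal mixture of $\ket{00}$ and $\ket{11}$, and let $\omega_1=\ket{01}\bra{01}$.
For $Y=\sum c_{pz}I_{p,z}$, each $c_{p1}$ is an entry of $Y\ket{00}$ and each $c_{p0}$ is an entry of $Y\ket{11}$.
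So $\omega_0$ dominates $\omega_1$ for one insertion.
The operator $X_*:=D_{1,0}-D_{2,0}$ annihilates $\omega_0$ and maps $\ket{01}$ to $\ket1$.
\end{exam}

\section{Hardness for a Single Error}\label{sec:hard}
This section places a hard problem in the branch of small amplitude.

\begin{theo}\label{th:hard}
Given a Boolean circuit for an injective function $f:\{0,1\}^k\to\{0,1\}^{k'}$, one can construct in polynomial time an encoding circuit and an exact single-deletion decoding circuit for a qubit code of length $n=4(k+k')+7$ with the following property.
One use of any $\eps$-decoder for a single insertion, with $O(n)$ further gates, maps $f(w)$ to $w$ with probability at least $1-2^{k+3}\eps$, for every $w$.

The same holds with deletion and insertion exchanged and $n=4(k+k')+6$.
\end{theo}

\begin{IEEEproof}
Use Example~\ref{ex:one} for the first statement and Example~\ref{ex:two} for the second.
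Call the type for which domination holds \emph{easy}, and the other type \emph{hard}.
Let $\Omega_\beta\in\cH_N\otimes\mathbb{C}^2$ purify $\omega_\beta$.

\emph{The code.}
Put $\theta:=2^{-k/2}$ and
\[
A_0\ket w:=\frac1{\sqrt{2^k-1}}\sum_{r\in\{0,1\}^k\setminus\{0\}}(-1)^{r\cdot w}\ket{r,f(w)},\qquad A_1\ket w:=\ket{0,f(w)} .
\]
Since $f$ is injective, the vectors $\xi_{\beta,w}:=\Omega_\beta\otimes A_\beta\ket w$ satisfy Definition~\ref{def:two} with $m=1+k+k'$.
The isometry $A:=\sqrt{1-\theta^2}A_0+\theta A_1$ is implemented by computing $f(w)$ and applying Hadamard gates to $w$.
The encoder applies $A$, prepares $\Omega_1$ if $r=0$ and $\Omega_0$ otherwise, and applies $C$.

\emph{The easy type.}
After an error $X$ of the easy type, apply $U_{\rm tail}$.
By \eqref{eq:tail}, the state for message $\psi$ is
\[
\sum_v\Big(\sqrt{1-\theta^2}\,X_v\Omega_0\otimes A_0\psi+\theta\,X_v\Omega_1\otimes A_1\psi\Big)\otimes\ket v .
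\]
By domination, $Y\Omega_0\mapsto Y\Omega_1$ is a well-defined linear map between subspaces of a fixed space.
Write its singular value decomposition as $u_i\mapsto\lambda_iu_i'$, with orthonormal families $(u_i)$ and $(u_i')$.
Controlled on $r=0$, apply a fixed unitary that sends each $u_i'$ to $u_i$.
The state becomes a linear combination of the vectors
\begin{equation}\label{eq:tilt}
u_i\otimes\big(\sqrt{1-\theta^2}A_0\psi+\theta\lambda_iA_1\psi\big)\otimes\ket v,
\end{equation}
with coefficients independent of $\psi$.

Regard $A_0\psi$ and $A_1\psi$ as the poles of a Bloch sphere, and write $\theta=\sin\vartheta$.
A phase gate on $r=0$ rotates this sphere about $A_0\psi$.
A phase gate on the range of $A$ rotates it about $A\psi$, and it costs two evaluations of $f$.
Neither rotation depends on $\psi$.
The two axes are at angle $2\vartheta$.

Rotating the point $A\psi$ about the first axis produces every distance in $[0,4\vartheta]$ from $A\psi$.
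So two rotations reach the whole cap of radius $4\vartheta$ around $A\psi$.
Each further rotation, about alternating axes, replaces the reachable cap by one around the new axis with radius larger by $2\vartheta$.
The middle factor of \eqref{eq:tilt} is at angle $2\arctan(\lambda_i\tan\vartheta)\le2\vartheta\max(1,\lambda_i)$ from $A_0\psi$.
Hence $O(1)$ rotations, controlled on $i$, turn it exactly into a multiple of $A\psi$.
Their entries solve a polynomial system of fixed size with $O(k)$-bit coefficients, so they can be chosen algebraic and found in polynomial time.

Inverting $A$ now leaves $\psi$ in tensor product with a vector that depends only on $X$.
By Lemma~\ref{lem:state}, this circuit is an exact decoder.

\emph{The hard type.}
Apply $X_*$ to the head. It annihilates the first branch, so
\[
X_*V\ket w=\theta\,(\mathbf1\otimes C)\big(X_*\Omega_1\otimes\ket{0,f(w)}\big).
\]
The normalization of this vector can be prepared from $f(w)$ with $O(n)$ gates.
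Feed it to the $\eps$-decoder and measure the output.
The operator $X_*$ has $H=4$ terms in Example~\ref{ex:one} and $H=2$ terms in Example~\ref{ex:two}.
By \eqref{eq:amp}, the outcome differs from $w$ with probability at most
$H^2\eps/(\theta^2\|X_*\Omega_1\|^2)\le2^{k+3}\eps$.
\end{IEEEproof}

\begin{coro}\label{co:hard}
The following hold for qubit codes, and also with deletion and insertion exchanged.
\begin{enumerate}
\item Suppose that a polynomial-time algorithm converts every encoding circuit and exact single-deletion decoding circuit into a $2^{-n}$-decoding circuit for a single insertion. Then $\mathsf{NP}\subset\mathsf{BQP}$.
\item Suppose that some polynomial-size family of injective functions cannot be inverted on every input with probability $3/4$ by polynomial-size quantum circuits. Then some family of codes has polynomial-size encoders and exact single-deletion decoders, but no polynomial-size $2^{-n}$-decoders for a single insertion.
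\end{enumerate}
\end{coro}
\begin{IEEEproof}
Since $2^{k+3-n}\le1/4$, the second statement follows from Theorem~\ref{th:hard}.
For the first, let $\varphi$ be a formula with exactly one satisfying assignment.
Put $f(w):=(1,0^k)$ if $w$ satisfies $\varphi$, and $f(w):=(0,w)$ otherwise.
This function is injective, and inverting it at $(1,0^k)$ finds the assignment.
Satisfiability reduces to this problem in randomized polynomial time \cite{VV}.
Inputs that violate the promise do no harm, since we can limit the running time and verify the assignment.
\end{IEEEproof}

\begin{rem}
Corollary~\ref{co:hard} concerns circuit size and very small error.
By Corollary~\ref{co:upper}, this restriction is necessary for qubits: inverse-polynomial error is always achievable in polynomial size.
For large qudits, one direction is hard even at constant error.
Take $l=2^k$ and
\[
V\ket w:=2^{-k/2}\sum_r(-1)^{r\cdot w}\ket{r}\ket{0}\otimes C\ket{r,f(w)} .
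\]
The head has the same marginal for all $w$, so $V$ is a $1$-deletion code by \eqref{eq:tail}.
Deleting the first qudit leaves a state that can be prepared from $f(w)$.
Thus a $\frac14$-decoder for one deletion inverts $f$.
In contrast, row (D) with $a=0$ corrects one insertion with $O(\sqrt n)$ expected calls to the encoder, for every $l$.
\end{rem}

\section{Optimality of the Decoding Algorithm}\label{sec:low}
This section proves that rows (D) and (I) of Theorem~\ref{th:upper} cannot be improved.

\begin{theo}\label{th:lower}
For every $t\ge1$ there are $l_0$ and $\eps_0>0$ such that the following holds for each fixed $l\ge l_0$, all sufficiently large $n$, and all $0<\eps\le\eps_0$.
Let $a+b\le t$.
Suppose that an algorithm making at most $T$ calls is an $\eps$-decoder of type $(a,b)$ for every $t$-deletion code of length $n$.
\begin{enumerate}
\item[(D)] If it has deletion access and $b\ge1$, then $T=\Omega(\sqrt{n^b/\eps})$.
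\item[(I)] If it has insertion access and $a\ge1$, then $T=\Omega(\sqrt{n^a/\eps})$.
\end{enumerate}
The implied constants and the threshold for $n$ depend only on $t$ and $l$.
\end{theo}

Throughout this section, $q$ is a sufficiently large constant depending on $t$, $l_0:=2q$, and $\Sigma:=\{0,\dots,q-1\}$.
A type is \emph{supplied} if the algorithm may call its decoder.

\subsection{Spread Strings}
A string is \emph{spread} if any two equal letters in it are at distance greater than $4t$.
Let $\cY_N$ be the set of spread strings in $\Sigma^N$.
In a uniform $y\in\cY_N$, each letter is uniform on at least $q-4t$ values given its predecessors.
Hence $\Pr[y_p=y_{p'}]\le1/(q-4t)$ for $p\ne p'$, and $|\cY_N|\le|\cY_{N+1}|\le q|\cY_N|$.
By symmetry, $\Pr[y_p=0]=1/q$.

An \emph{embedding} of $x$ in $w$ is an occurrence of $x$ as a subsequence of $w$.

\begin{lem}\label{lem:emb}
Suppose that an embedding of $x$ in $w$ omits the set $Q$ of positions, where $e:=|Q|\le2t$.
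\begin{enumerate}
\item If $w$ is spread, then the embedding is unique.
\item If $x$ is spread, then there are at most $4^e$ embeddings. If, in addition, no position in $Q$ carries the same letter as a position outside $Q$ within distance $e$, then the embedding is unique.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Two embeddings place each letter of $x$ at positions at most $e$ apart. This proves 1).

For 2), suppose that the given embedding places a letter at $p$ and another embedding places it at $p'\ne p$.
Then $w_p=w_{p'}$ and $|p-p'|\le e$.
Since $x$ is spread, $p'\in Q$, and each $p'\in Q$ has at most one such partner $p$.
So every embedding omits only positions in $Q$ and their partners, a set of size at most $2e$.
If there are no partners, there is no other embedding.
\end{IEEEproof}

\subsection{The Two Branches}
Let $\omega_1$ be the uniform mixture of the strings in $\cY_N$.
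The state $\omega_0$ depends on the case.

In case (I), let $\omega_0$ be the uniform mixture of the spread strings over the disjoint alphabet $\{q,\dots,2q-1\}$.

In case (D), put $h:=3t+3$ and let $N$ be a multiple of $h+t+1$.
Divide the head into periods, each consisting of a \emph{gadget} of $h$ qudits followed by $t+1$ \emph{spacers}.
Write $\#$ for the letter $q$.
For $\nu\in[t+1]$, let $\omega^{(\nu)}$ be the following product state.
\begin{itemize}
\item Every gadget is maximally mixed on $\Span\{\Delta_{h-1}\ket x:x\in\Sigma^{h-1}\}$.
\item The $\nu$th spacer of every period is $\ket\#$.
\item Every other spacer is maximally mixed on the letters of $\Sigma$.
\end{itemize}
Let $\omega_0$ be the average of the states $\omega^{(\nu)}$.
By \eqref{eq:dd}, $\Delta_h$ applied to any gadget annihilates $\omega_0$.

\begin{lem}\label{lem:dom}
In both cases, $\omega_0$ dominates $\omega_1$ for all supplied types, with a constant $\Lambda$ independent of $N$.
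\end{lem}
\begin{IEEEproof}
Write an operator of a supplied type as $Y=\sum c_{P,u}D_{P,u}$ in case (D) and $Y=\sum c_{Q,z}I_{Q,z}$ in case (I).
Let $\|c\|^2$ be the sum of the squared moduli of the coefficients.
In case (D), include only those with all letters of $u$ in $\Sigma$, since the other terms annihilate $\omega_1$.

For $y\in\cY_N$, Lemma~\ref{lem:emb} shows that each output string is produced by at most $4^t$ elementary errors.
Hence $\tr(Y\omega_1Y^\dagger)\le4^t\|c\|^2$.
It remains to prove $\tr(Y\omega_0Y^\dagger)=\Omega(\|c\|^2)$.

\emph{Case (I).}
Fix $(Q,z)$ and draw $y$ from $\omega_0$.
With probability at least $1-2t^2/q\ge1/2$, no inserted letter equals a letter of $y$ within distance $t$.
By Lemma~\ref{lem:emb}, the resulting string then arises from $y$ only through $(Q,z)$, so its coefficient in $Y\ket y$ is $c_{Q,z}$.
Summing over $(Q,z)$ gives $\tr(Y\omega_0Y^\dagger)\ge\|c\|^2/2$.

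\emph{Case (D).}
Fix $\nu$.
The letters $\#$ cut the head into \emph{cells} of length at most $h+t$.
Each cell except the last contains one gadget.
Consider the outputs in which every $\#$ survives, and sort them by the number of deletions in each cell.
These classes are mutually orthogonal, and each involves only the sets $P$ that avoid the letters $\#$ and have the given counts.

Within a class, the Gram matrix of the operators $D_{P,u}$, with $u$ over $\Sigma$, is a tensor product of Gram matrices of cells.
At most $t$ factors differ from the scalar $1$, and all factors come from a finite list independent of $N$.
We show below that each factor is positive definite.
Then $\tr(Y\omega^{(\nu)}Y^\dagger)$ is at least a constant times the part of $\|c\|^2$ with $P$ avoiding the $\nu$th spacers.
Since $|P|\le t$, every $P$ does so for some $\nu$, and the bound follows.

So let $Y=\sum c_{P,u}D_{P,u}$ act on one cell and annihilate the support of its state.
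Fix $(P,u)$, and suppose first that the cell contains a gadget.
Since $h=3t+3$, the gadget has three consecutive positions $p-1,p,p+1$ outside $P$.
Choose a string $x$ on the cell with $x_P=u$ and $x_p=0$.
Fill its other positions with distinct nonzero letters of $\Sigma$ that do not occur in $u$, and call these letters \emph{tags}.

Remove position $p$ from $x$ and apply $\Delta_{h-1}$ to the rest of the gadget.
The result $\zeta$ lies in the support.
It is a signed sum of $h$ strings, one of which is $x$, and each contains every tag exactly once.
Let $w$ be $x$ with $P$ removed.
In $w$ there is a letter between the tags $x_{p-1}$ and $x_{p+1}$.
These tags are adjacent in every term of $\zeta$ except $x$.
Moreover, the embedding of $w$ in $x$ is unique.
Hence $0=\bra wY\zeta=\pm c_{P,u}$.

For the cell without a gadget, fill all positions outside $P$ with tags and take $\zeta=\ket x$.
\end{IEEEproof}

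\subsection{Random Codes and Received States}
Let the number of basis messages be $J:=n^t$.
Choose $N=\Theta(n)$ small enough that a tail with $\dim\cR\ge(2J+1)l^N$ fits into length $n$.
Put $H:=(h+1)^b$ in case (D) and $H:=1$ in case (I), and set
\[
\theta:=10H\sqrt\eps .
\]
Choose $\eps_0$ so that $\theta\le1/\sqrt2$.

Fix a two-branch code $V$ for $\omega_0,\omega_1,\theta$ that leaves a set $\mathcal{T}$ of $|\cY_N|$ standard basis vectors of $\cR$ unused.
We call $V$ the \emph{reference code}.
Draw independently and uniformly a message $j\in[J]$, a bijection $\pi:\cY_N\to\mathcal{T}$, and signs $\chi(y)=\pm1$.
Define
\[
\xi^\star:=|\cY_N|^{-1/2}\sum_{y\in\cY_N}\chi(y)\ket y\ket{\pi(y)} .
\]
Let $V^\star$ be the two-branch code obtained from $V$ by replacing $\xi_{1,j}$ with $\xi^\star$.

Next, draw a random location $g$, and define an error $X_g$ on the head and a set of \emph{good} strings.
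\begin{itemize}
\item In case (D), $g$ is a uniform set of $b$ gadgets of even index, and $X_g$ applies $\Delta_h$ to each of them.
A string $y\in\cY_N$ is good if it has no $0$ in these gadgets or within distance $4t$ of them.
\item In case (I), $g$ is a uniform set of $a$ head positions, and $X_g:=\sum_{u\in\Sigma^a}D_{g,u}\otimes\ket u$.
The register $\ket u$ belongs to the environment and is traced out in $e_j$.
A string $y\in\cY_N$ is good if it remains spread when the positions $g$ are removed.
\end{itemize}
Let $M_0$ be the number of possible $g$.
It is $\Theta(n^b)$ in case (D) and $\Theta(n^a)$ in case (I).
For good $y$, the received part of $X_g\ket y$ is a signed sum of $H$ distinct spread strings $x_{g,1}(y),\dots,x_{g,H}(y)$.
For every $g$, the fraction of strings that are not good is at most $t(h+8t)/q$ in case (D) and $t(5t)^2/(q-4t)$ in case (I).
Take $q$ so large that this fraction is at most $(10H)^{-2}$.

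The input to the algorithm will be the normalization of
\[
\phi:=|\cY_N|^{-1/2}\sum_{y\text{ good}}\chi(y)\,X_g\ket y\otimes C\ket{\pi(y)} .
\]
This vector does not depend on $j$, and it satisfies
\begin{equation}\label{eq:phi}
\|\phi\|^2\ge1/2,\qquad\|\phi-X_g\bar\xi^\star\|\le1/10 .
\end{equation}

For a supplied type, let $\cN^\star$ be the span of the vectors $X\bar\xi^\star$ with $X$ of that type.
Let $\Pi^\star$ project onto the direct sum of these spaces over the supplied types.
The next lemma shows that $\phi$ is of little help in reaching this space.

\begin{lem}\label{lem:guess}
Every channel $\Psi$ that is independent of $(g,\pi,\chi)$ and does not act on the environment satisfies
$\mathbb{E}\tr[\Pi^\star\Psi(\phi\phi^\dagger)]=O(1/M_0)$.
\end{lem}
\begin{IEEEproof}
Say that a string $w$ \emph{matches} $y\in\cY_N$ if it arises from $y$ by at most $t$ deletions in case (D), or by at most $t$ insertions in case (I).
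Consider the following test.
Measure the type, apply $U_{\rm tail}$, and measure the received head and $\cR$, with outcomes $w$ and $\tau$.
Accept if $\tau\in\mathcal{T}$ and $w$ matches $\pi^{-1}(\tau)$.
By \eqref{eq:tail}, every vector in the range of $\Pi^\star$ is accepted with certainty.
It therefore suffices to bound the acceptance probability.

The test does not depend on $\chi$.
Averaging over $\chi$ removes from $\phi\phi^\dagger$ all cross terms between different $y$.
For each good $y$, the received part of $X_g\ket y\bra yX_g^\dagger$ is at most $H\sum_i\ket{x_{g,i}(y)}\bra{x_{g,i}(y)}$.
Up to a factor $H^2$, we are left with the following classical game for a fixed $i$.
Draw $g,y,\pi$ uniformly.
A player sees $x=x_{g,i}(y)$ and $\pi(y)$, and outputs $(w,\tau)$.
The player wins if $y$ is good and $(w,\tau)$ is accepted.

If $\tau\in\mathcal{T}\setminus\{\pi(y)\}$, then $\pi^{-1}(\tau)$ is uniform on $\cY_N\setminus\{y\}$.
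A string $w$ matches only $O(n^t)$ strings, so this case has exponentially small winning probability.

If $\tau=\pi(y)$, then $w$ must match $y$.
Since $\pi(y)$ is independent of $(g,y)$, we may assume that $w$ is a function of $x$.
For each spread $x$, we count the winning pairs $(g,y)$ that produce it.
\begin{itemize}
\item In case (D), $w$ is embedded in $y$, and $y$ in $x$.
The embedding of $w$ in $x$ is unique by Lemma~\ref{lem:emb}.
The inserted positions are among the at most $2t$ positions that it omits, and they determine $(g,y)$.
This leaves at most $4^t$ pairs.
\item In case (I), $x$ is embedded in $y$, and $y$ in $w$.
There are at most $4^{2t}$ embeddings of $x$ in $w$.
For each, there are at most $4^t$ choices of the further positions used by $y$, and these determine $(g,y)$.
This leaves at most $64^t$ pairs.
\end{itemize}
There are at most $q^t|\cY_N|$ spread strings $x$, and each pair has probability $1/(M_0|\cY_N|)$.
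So this case has winning probability at most $(64q)^t/M_0$.
\end{IEEEproof}

\subsection{Proof of the Lower Bound}
\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
In case (D), discarding $a$ received qudits before running the algorithm gives an $\eps$-decoder for type $(0,b)$.
In case (I), appending $b$ qudits gives an $\eps$-decoder for type $(a,0)$.
We use these decoders, and compare their runs on $\phi/\|\phi\|$ with the calls answered for $V^\star$ and for $V$.

\emph{The run for $V^\star$.}
The operator $X_g$ annihilates $\omega_0$, so $X_gV^\star\ket j=\theta X_g\bar\xi^\star$.
By \eqref{eq:amp} in case (D) and \eqref{eq:kraus} in case (I),
\[
e_j(X_g\bar\xi^\star)\le H\sqrt\eps/\theta=1/10 .
\]
By \eqref{eq:phi}, $e_j(\phi)\le1/5$, and this run outputs $j$ with probability at least $23/25$.

\emph{The run for $V$.}
Neither the input nor the calls depend on $j$.
So this run outputs $j$ with average probability $1/J$.

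\emph{The effect of one call.}
Fix a supplied type.
The two codes have the same syndrome space $\cF$ and the same map $s$.
Their isometries $W^\star$ and $W$ agree on $\ket{j'}\otimes\cF$ for $j'\ne j$, and
\[
(W^\star-W)\big(\ket j\otimes s(X)\big)=\theta\,X(\bar\xi^\star-\bar\xi_{1,j}).
\]
The vectors $X\bar\xi^\star$ and $X\bar\xi_{1,j}$ are orthogonal and have equal norms by \eqref{eq:tail}.
Hence \eqref{eq:dom} gives $\|W^\star-W\|\le2\Lambda\theta$.
The corresponding unitaries therefore satisfy
\begin{equation}\label{eq:close}
\|\mathsf{O}^\star-\mathsf{O}\|\le6\Lambda\theta .
\end{equation}
Their difference is Hermitian, and its range lies in $\cN_j\oplus\cN^\star$, where
\[
\cN_j:=(\ket j\otimes\cF)\oplus\Span\{X\bar\xi_{0,j},\,X\bar\xi_{1,j}:X\text{ of the given type}\}.
\]
By \eqref{eq:gram}, the spaces $\cN_1,\dots,\cN_J$ are mutually orthogonal.
Take direct sums over the supplied types, and let $\Pi_j$ be the projector belonging to $\cN_j$.
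Then changing one call moves a vector $v$ by at most $6\Lambda\theta(\|\Pi_jv\|+\|\Pi^\star v\|)$.

\emph{Comparison.}
Purify the algorithm, and let $v_k$ be its state before the $k$th call in the run for $V$.
Since $v_k$ does not depend on $j$, we have $\mathbb{E}\|\Pi_jv_k\|^2\le1/J\le1/M_0$.
By Lemma~\ref{lem:guess} and \eqref{eq:phi}, $\mathbb{E}\|\Pi^\star v_k\|^2=O(1/M_0)$.
Changing the calls one at a time shows that the final vectors of the two runs have expected distance $O(T\theta/\sqrt{M_0})$.
The output probabilities show that this expected distance is at least $\sqrt{23/25}-J^{-1/2}\ge1/2$.
Thus $T=\Omega(\sqrt{M_0}/\theta)=\Omega(\sqrt{M_0/\eps})$.
\end{IEEEproof}

\begin{coro}\label{co:tight}
Let $t,l,n,\eps$ be as in Theorem~\ref{th:lower}, with $a+b\le t$ and $b\ge1$.
For algorithms with deletion access that work for all $t$-deletion codes of length $n$, the following hold for type $(a,b)$.
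\begin{enumerate}
\item The optimal worst-case number of calls of an $\eps$-decoder is $\Theta(\sqrt{n^b/\eps})$.
\item No exact decoder makes a bounded number of calls.
\item The optimal expected number of calls of an exact decoder, on the worst code and error, is $\Theta(n^{b/2})$.
\end{enumerate}
The same holds for insertion access and $a\ge1$, with $a$ in place of $b$.
\end{coro}
\begin{IEEEproof}
The upper bounds are Corollary~\ref{co:upper}.
Theorem~\ref{th:lower} gives 1), and letting $\eps\to0$ gives 2).
For 3), stop an exact decoder after $1/\eps_0$ times its largest expected number of calls.
By Markov's inequality, this is an $\eps_0$-decoder.
\end{IEEEproof}

\begin{rem}
For $t=1$, the bound $T=\Omega(\eps^{-1/2})$, and hence 2), already holds for qubit codes of a fixed length.
Use Example~\ref{ex:one} or~\ref{ex:two} with $J=4$ and $\theta=10\sqrt\eps$.
Let $\xi^\star$ be a fixed purification of $\omega_1$ in an unused part of $\cR$, and take the normalization of $X_*\bar\xi^\star$ as the input.
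The two runs output $j$ with probability at least $23/25$ and with average probability $1/4$, respectively.
Then \eqref{eq:close} alone gives the bound.
\end{rem}

\section{Conclusion}\label{sec:con}
For a fixed number of errors, the quantum insertion--deletion equivalence has an algorithmic form.
One procedure turns any reversible bounded-distance deletion decoder into an exact decoder for composite errors.
Over large constant alphabets, its expected cost $\Theta(n^{b/2})$ and its tail $n^b/T^2$ are optimal.
The tail has no classical counterpart.
Under standard complexity assumptions, it cannot be removed even when the circuits of the code are known and only one qubit is inserted or deleted.

Three questions remain.
The first is whether the joint bound of Theorem~\ref{th:lower} holds for qubits.
The second is whether row (D) of Theorem~\ref{th:upper} extends to deletion decoders that behave arbitrarily on uncorrectable inputs.
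The third is whether, for growing $t$, there are explicit codes with efficient deletion decoders for which insertion decoding is hard even at constant error.

\end{document}
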